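# The Lasso Rate for Every Non-Even Link in Sparse Generalized Linear Models with Gaussian AR(1) Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate an $s$-sparse direction in $\mathbb R^p$ in a generalized linear model with unknown link. With independent Gaussian covariates and $s\le\sqrt p$, efficient algorithms are believed to need about $s^k$ observations, where the generative exponent $k$ of the link can be arbitrarily large. We show that with Gaussian AR(1) covariates of any fixed nonzero autocorrelation, a Lasso on lagged responses attains the rate $\sqrt{s\log p/n}$ for every measurable link that is not even. The constant depends on the link and the design. The result extends to Gaussian designs whose index has positive, polynomially decaying autocorrelations and, for analytic links, to reversible Gaussian VAR(1) designs with eigenvalues bounded away from $0$ and $\pm1$. For isotropic AR(1) designs with autocorrelation $\rho$ bounded away from $\pm1$, and $k\le s\le\sqrt p$, we also determine the low-degree testing threshold of every link as a function of $s$ and $\rho$, up to logarithmic factors. For fixed $\rho\ne0$ it is $s$ for non-even links and $s^2$ for even links.

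*Keywords:* high dimensional time series, generalized linear model, single index model, Lasso, generative exponent, low-degree polynomials.

## 1. Introduction

The theory of sparse regression for time series mostly measures how much is lost to serial dependence. Basu and Michailidis [1] treated linear models with Gaussian designs. Han, Tsay and Wu [12] treated generalized linear models with a known link and heavy-tailed covariates, and came within a factor $\log n$ of the rate for independent data. They proposed single index models for time series as a next problem. For monotone links, an autoregressive single index model was studied in [11].

When the link is arbitrary, the problem is hard even for independent data. With Gaussian covariates, least squares estimates a multiple of the true direction [3], and so does the Lasso [18]. However, the multiple can be zero for every transformation of the response. Damian, Pillaud-Vivien, Lee and Bruna [9] showed that the difficulty is governed by the *generative exponent* $k$, the lowest degree of a polynomial in the index that is correlated with some function of the response. In the sparse case, statistical query algorithms need about $s^k$ independent observations [5]. For example, the binary regression
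$$
\mathbb P(Y=1\mid X^\top\beta^*=z)=\tfrac12+\tfrac18\big(\sin z-\tfrac12e^{3/2}\sin 2z\big) \tag{1}
$$
has $k=3$.

Dependence is known to help in several discrete learning problems. Bshouty, Mossel, O'Donnell and Servedio [4] learned Boolean functions from correlated pairs extracted from a random walk. See [8] for gradient methods and [10] for Markov random fields. The Gaussian analogue of the pair statistic of [4] is quadratic in the covariates, and thresholding it requires about $s^2$ observations. Reaching $s\log p$ calls for a signal that is *linear* in the covariates. Cornacchia, Mikulincer and Mossel [7] create such a signal by randomly shifting the mean of independent covariates.

We show that a fixed, centered time series design already contains a linear signal. There are three results.

1. If the index is Gaussian AR(1) with nonzero autocorrelation, it is correlated with a function of current and past responses if and only if the link is not even. The same holds for two further classes of Gaussian processes, in one of them under an analyticity condition (Theorem 3.1).
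2. In these cases, for a well-conditioned Gaussian design, a polynomial-time Lasso procedure has error $O(\sqrt{s\log p/n})$. It does not use the link, the autocorrelations or the sparsity (Theorem 3.2).
3. For isotropic AR(1) designs with $|\rho|\le\bar\rho<1$ and $k\le s\le\sqrt p$, the low-degree testing threshold is
$$\min\{s^k,\ s^2|\rho|^{-2(k-1)},\ s|\rho|^{-2\nu}\}$$
up to logarithmic factors. Here $\nu$ is a second exponent of the link, finite exactly when the link is not even (Theorem 4.1).

For the model (1), any fixed nonzero AR(1) coefficient thus lowers the threshold from $s^3$ to $s$.

The first result does not follow from a leading-order expansion in $\rho$, because contributions of the same order can cancel. We prove instead that complete cancellation would make the link commute with certain banded matrices, and that this forces it to be even. The dichotomy resembles one for local polynomials of a free quantum field [16], which we do not use.

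Section 2 gives the model and the estimator, Section 3 their properties, and Section 4 the computational thresholds. Section 5 discusses limitations. All proofs are in the appendices.

### 1.1. Notation

For vectors and tensors, $|\cdot|_q$ is the entrywise $\ell_q$ norm. For a random variable, $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for the standard normal law $\varphi$, and let $\hat f_j=\langle f,h_j\rangle_{L^2(\varphi)}$. Functions that agree almost everywhere are identified. Colons denote Wick products; for example, $:\!\xi_1\xi_2\!:\,=\xi_1\xi_2-\mathbb E\xi_1\xi_2$. The constants $c,C>0$ may change between lines, and $p\ge2$.

## 2. The Model

### 2.1. Generalized linear models with unknown link

Let $(X_i)_{i\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^p$. We observe $(X_i,Y_i)_{i=1}^n$, where
$$
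Y_i=F(Z_i,\eta_i),\qquad Z_i=X_i^\top\beta^*,\qquad \operatorname{Var}Z_i=1. \tag{2}
$$
The $\eta_i$ are i.i.d. standard normal and independent of the covariates. The *link* $F:\mathbb R^2\to\mathbb R$ is measurable, so (2) allows any conditional law of $Y_i$ given $Z_i$. No moments of $Y_i$ are needed. Write $\gamma(h)=\mathbb EZ_0Z_h$.

For bounded measurable $T$, put $f_T(z)=\mathbb E\,T(F(z,\eta_0))$. Let $\mathcal V$ be the linear space of these functions. We assume that $Y_0$ is not independent of $Z_0$, so that the generative exponent
$$
k=\min\{j\ge1:\hat f_j\ne0\text{ for some }f\in\mathcal V\}
$$
is finite.

The link is *even* if every $f\in\mathcal V$ is even. It is *analytically non-even* if some $f\in\mathcal V$ is real analytic on $\mathbb R$ and not even. The latter class includes Bernoulli, Poisson and additive-noise regressions whose regression function is analytic and not even.

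### 2.2. Lagged Lasso estimator

List all finite vectors with entries in $\mathbb Q\cup\{\infty\}$ as $t_1,t_2,\dots$, in such a way that the length $m_\ell$ of $t_\ell$ satisfies $m_\ell^2\le\ell$. This list is fixed once for all links. Define
$$
U_i^\ell=\prod_{a=0}^{m_\ell-1}\mathbf 1\{Y_{i-a}\le t_{\ell,a}\},\qquad W_i^\ell=(X_i^\top,\dots,X_{i-m_\ell+1}^\top)^\top .
$$
Let $L=\lfloor n/2\rfloor$ and $\lambda_\ell=c_\lambda\sqrt{m_\ell\log(\ell p)/n}$. For $\ell\le L$, compute
$$
\hat\theta_\ell\in\arg\min_\theta\Big\{\frac1{2(n-L)}\sum_{i=L+1}^n(U_i^\ell-\theta^\top W_i^\ell)^2+\lambda_\ell|\theta|_1\Big\},\qquad
\hat v_\ell^2=\frac1{n-L}\sum_{i=L+1}^n(\hat\theta_\ell^\top W_i^\ell)^2 .
$$
Choose $\hat\ell$ to maximize $\hat v_\ell/\ell$. Arrange $\hat\theta_{\hat\ell}$ as a $p\times m_{\hat\ell}$ matrix with one column per lag. The estimator $\hat\beta$ is a leading unit left singular vector of this matrix.

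## 3. Asymptotic Properties

### 3.1. Assumptions

**Assumption 1.** For every $N$, the covariance matrix of $(X_1^\top,\dots,X_N^\top)^\top$ has its eigenvalues in $[\kappa^{-1},\kappa]$.

**Assumption 2.** The vector $\beta^*$ has at most $s$ nonzero entries.

Assumption 1 is the usual two-sided bound on the spectral density [1]. The accuracy of $\hat\beta$ is governed by
$$
\Delta=\sup_{\ell\ge1}\ \ell^{-1}\big|\mathbb EZ_0U_0^\ell\big| .
$$
This number depends only on the link and on $\gamma$. By the $\pi$–$\lambda$ theorem, $\Delta>0$ if and only if $\mathbb E(Z_0\mid Y_0,Y_{-1},\dots)$ is not almost surely zero.

### 3.2. The linear signal in lagged responses

For independent data, $\Delta>0$ only if $k=1$. For an even link, $(-Z_i,Y_i)_i$ has the same law as $(Z_i,Y_i)_i$, so $\Delta=0$ for every $\gamma$. The main theorem gives conditions under which evenness is the only obstruction.

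**Theorem 3.1.** *Suppose the link is not even. Then $\Delta>0$ in each of the following cases.*

*(a) $\gamma(h)=\rho^{|h|}$ with $0<|\rho|<1$.*

*(b) $\gamma(h)=\int u^{|h|}\mu(du)$ for a probability measure $\mu\ne\delta_0$ on $(-1,1)$, and either $\mu(\{0\})>0$ or the link is analytically non-even.*

*(c) $ch^{-\alpha}\le\gamma(h)\le Ch^{-\alpha}$ for all large $h$, with $\alpha>0$.*

*Moreover, there is an $m$, depending on the link, such that $\Delta>0$ whenever $(\gamma(1),\dots,\gamma(m))$ lies outside a fixed Lebesgue null set.*

### 3.3. Rate of convergence

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold, $\Delta>0$, and $c_\lambda$ exceeds a constant depending on $\kappa$. If $n\ge C_1\Delta^{-2}s\log p$, then with probability at least $1-1/p$,*
$$
\min_{\pm}\Big|\hat\beta\pm\frac{\beta^*}{|\beta^*|_2}\Big|_2\le\frac{C_2}{\Delta}\sqrt{\frac{s\log p}{n}} . \tag{3}
$$
*The constants $C_1,C_2$ depend only on $\kappa$ and $c_\lambda$.*

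In a vector autoregression, $\gamma$ depends on $\beta^*$. The next result shows that (3) is nevertheless uniform in $\beta^*$.

**Corollary 3.1.** *Let $X_i=AX_{i-1}+\varepsilon_i$ be a stationary Gaussian VAR(1) process with covariance $\Sigma$. Suppose it is time reversible, that is, $A\Sigma$ is symmetric. Let the eigenvalues of $\Sigma$ lie in $[\kappa_0^{-1},\kappa_0]$, and let those of $A$ have modulus in $[\rho_0,\bar\rho]\subset(0,1)$. Suppose either that $A=\rho I$ and the link is not even, or that the link is analytically non-even.*

*Then Assumption 1 holds with $\kappa=\kappa_0(1+\bar\rho)/(1-\bar\rho)$, and $\Delta$ is bounded below by a positive constant depending only on the link, $\rho_0$ and $\bar\rho$. Hence, under Assumption 2 and with $c_\lambda$ as in Theorem 3.2, the error is $O(\sqrt{s\log p/n})$ once $n\ge Cs\log p$, uniformly in $p$, $s$ and $\beta^*$.*

**Remark 3.1.** When $s\le p^{1-c}$, this is the minimax rate of sparse Gaussian *linear* regression with independent data [19]. The corollary covers well-conditioned linear mixtures of independent AR(1) series with different coefficients. That is the design simulated in [12], with Gaussian in place of heavy-tailed innovations.

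## 4. Computational Thresholds

We now ask how much dependence is needed, and what happens for even links. In this section the $p$ coordinates of $X_i$ are independent AR(1) series with unit variance and coefficient $\rho$, where $|\rho|\le\bar\rho<1$. The coefficient may depend on $p$.

Under $\mathbb P_1$, the vector $\beta^*$ is uniform among vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$, and (2) holds. Under $\mathbb P_0$, the sequences $X=(X_i)_{i\le n}$ and $Y=(Y_i)_{i\le n}$ keep their laws but are independent. Define
$$
\operatorname{Adv}_D=\sup_g\frac{\mathbb E_1g}{(\mathbb E_0g^2)^{1/2}},
$$
where $g$ ranges over polynomials of degree at most $D$ in $X$ whose coefficients are arbitrary square integrable functions of $Y$. The statement $\operatorname{Adv}_D\to1$ for polylogarithmic $D$ is the standard low-degree evidence of computational hardness [15].

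For a finite product $U=\prod_aT_a(Y_a)$, with $a\in\mathbb Z$ and bounded $T_a$, the function $\rho\mapsto\mathbb E_\rho Z_0U$ is real analytic on $(-1,1)$. Let $\nu$ be the least order of vanishing at $\rho=0$ among these functions. By Theorem 3.1(a), $\nu<\infty$ if and only if the link is not even. Set
$$
n_*=\min\big\{s^k,\ s^2|\rho|^{-2(k-1)},\ s|\rho|^{-2\nu}\big\},
$$
with the conventions $0^0=1$, $|\rho|^\infty=0$ and $1/0=\infty$.

**Theorem 4.1.** *In this model, let $k\le s\le\sqrt p$. There is a constant $C$, depending only on the link and $\bar\rho$, with the following properties.*

*(i) If $D\ge2$, $0<\delta<1$ and $n\le(\delta D^{-C})^kn_*$, then $\operatorname{Adv}_D^2\le1+\delta$.*

*(ii) Let $p\ge C$ and $n\ge n_*(\log p)^C$. Given the link, $\rho$ and $s$, a polynomial-time algorithm returns the support of $\beta^*$ under $\mathbb P_1$ and the empty set under $\mathbb P_0$, each with probability at least $1-1/p$.*

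**Remark 4.1.** At $\rho=0$ the threshold is $s^k$. At fixed $\rho\ne0$ it has order $s$ for non-even links and $s^2$ for even links. If $k\ge2$, then $\nu\ge k$ by Lemma D.2. When $\nu=k$ and $|\rho|=s^{-a}$, the threshold is $s^{\min\{k,\,1+2ka\}}$. Thus even a polynomially small autocorrelation can give a polynomial gain.

## 5. Discussion

For the designs studied here, the unbounded hierarchy of generative exponents reduces to two classes, separated by a symmetry of the link.

The results have several limits. The covariates are Gaussian, whereas [12] allows heavy tails. The lower bound on $\Delta$ is not explicit and can be small for oscillating links. Theorem 4.1(i) concerns testing by low-degree polynomials, not all efficient algorithms. Finally, we do not know whether Theorem 3.1 holds for every Gaussian process other than white noise, even for first-order moving averages.

## Appendix A: Gaussian Tools and a Concentration Inequality

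We use three known facts.

**(G1) Kibble–Slepian expansion** [21]. Let $(Z_a)$ be a centered Gaussian vector with unit variances and nonsingular correlation matrix $\Gamma$. For measurable $u_a$ of polynomial growth, $\mathbb E\prod_au_a(Z_a)$ is real analytic in $\Gamma$. Its Taylor series at $\Gamma=I$ is
$$
\sum_G\prod_{a<b}\frac{\Gamma_{ab}^{G_{ab}}}{G_{ab}!}\prod_a\sqrt{d_a!}\,\langle u_a,h_{d_a}\rangle .
$$
The sum is over loopless multigraphs with edge multiplicities $G_{ab}$ and degrees $d_a$.

**(G2) Diagram formula** [14, 17]. Represent a Wick product of jointly Gaussian variables by a vertex with one leg per factor. The expectation of a product of Wick products is a sum over the perfect pairings of legs that join distinct vertices. Each pairing contributes the product of its covariances. The joint cumulant is the same sum restricted to connected pairings.

**(G3) Gaussian Hölder inequality** [6, Theorem 1]. Let $V_1,\dots,V_N$ be centered jointly Gaussian vectors whose joint covariance is at most $\Lambda$ times its block diagonal part. Then $\mathbb E\prod_ig_i(V_i)\le\prod_i\|g_i(V_i)\|_\Lambda$ for measurable $g_i\ge0$.

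**Lemma A.1.** *Under Assumption 1, let $V_i=(X_{i-a},\eta_{i-a})_{0\le a<m}$ and $\zeta_i=g(V_i)$, with $\mathbb Ee^{|\zeta_i|}\le3$. For $0<t\le1$,*
$$
\mathbb P\Big(\Big|\frac1N\sum_{i=1}^N(\zeta_i-\mathbb E\zeta_i)\Big|>t\Big)\le2\exp\Big(-\frac{cNt^2}{\kappa^2m}\Big).
$$

*Proof.* Each time point belongs to at most $m$ windows. Hence
$$
\operatorname{Var}\sum_iu_i^\top V_i\le\kappa m\sum_i|u_i|_2^2\le\kappa^2m\sum_i\operatorname{Var}(u_i^\top V_i).
$$
Apply (G3) with $\Lambda=\kappa^2m$. For $|x|\le c/\Lambda$,
$$
\mathbb Ee^{x\sum_i(\zeta_i-\mathbb E\zeta_i)}\le\big(\mathbb Ee^{\Lambda x(\zeta_1-\mathbb E\zeta_1)}\big)^{N/\Lambda}\le e^{CN\Lambda x^2}.
$$
Chernoff's bound finishes the proof. ∎

## Appendix B: Proof of Theorem 3.1

The first lemma handles arbitrary links.

**Lemma B.1.** *Let $f$ be bounded and nonconstant, and let $0\in S\subset\{0,1,2,\dots\}$. If $\langle h_j,fh_l\rangle=0$ whenever $j\in S$ and $l\notin S$, then $S$ contains every even nonnegative integer.*

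*Proof.* Multiplication by $f$ preserves the closed span of $\{h_j:j\in S\}$. In particular, $f$ belongs to that span.

We first show that $S$ contains infinitely many even integers. Suppose not, and let $f_o$ be the odd part of $f$. For an odd polynomial $q$ in the span, the even part of $fq$ is $f_oq$, and it lies in a fixed finite dimensional space. If $f_o\ne0$, the map $q\mapsto f_oq$ is injective, so $S$ is finite. If $f_o=0$, then $f$ has only even Hermite components. In both cases $f$ is a bounded polynomial, hence constant, a contradiction.

Let $\mathsf F$ and $\mathsf K$ be the matrices of multiplication by $f$ and by $z^2$ in the Hermite basis. The only nonzero entries of $\mathsf K$ are
$$
\mathsf K_{jj}=2j+1,\qquad \mathsf K_{j,j+2}=\mathsf K_{j+2,j}=\sqrt{(j+1)(j+2)} .
$$
Let $\mathsf D$ be diagonal, with entries $1$ on $S$ and $-1$ elsewhere. The matrix $\mathsf F$ commutes with $\mathsf K$ and $\mathsf D$, and therefore with
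$$
\mathsf K_\pm=\tfrac12(\mathsf K\pm\mathsf D\mathsf K\mathsf D).
$$
All these matrices except $\mathsf F$ are banded, so the products involve only finite sums.

Call a maximal progression $a,a+2,\dots$ on which $\mathsf D$ is constant a *run*. Then $\mathsf K_+$ is block diagonal, with one tridiagonal block for each run. The entries of $\mathsf K_-$ join only the endpoints of successive runs of the same parity.

Suppose $S$ omits an even integer. Then the first two even runs, $\{0,\dots,m\}$ and $\{m+2,\dots,m'\}$, are both finite. Let $e_j$ be the coordinate vectors and put $y=\mathsf Fe_{m+2}$. Since $\mathsf K_-e_m=\mathsf K_{m,m+2}e_{m+2}$, the vector $y$ is a multiple of $\mathsf K_-\mathsf Fe_m$. So $y$ vanishes except at endpoints of runs. Let $Q$, of degree $r$, be the characteristic polynomial of the block of $\mathsf K_+$ on the second even run. Then
$$
Q(\mathsf K_+)y=\mathsf F\,Q(\mathsf K_+)e_{m+2}=0. \tag{4}
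$$

Consider a run $R$ with an endpoint $a$ at which $y_a\ne0$. Suppose $|R|>2r+1$, and let $b\in R$ lie $r$ steps from $a$. Any other endpoint of $R$ is more than $r$ steps from $b$. The $b$th coordinate of the left side of (4) is then $(\mathsf K_+^r)_{ba}y_a\ne0$, which is impossible. Hence $|R|\le2r+1$.

By (4), the block on $R$ has an eigenvalue that is a root of $Q$. This block equals $(\min R)\mathsf T+O_r(1)$, where $\mathsf T$ is the $|R|\times|R|$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $1$. The matrix $\mathsf T$ is positive definite and has bounded size, so $\min R$ is bounded.

It follows that $y$ has finite support, that is, $fh_{m+2}$ is a polynomial. Because $f$ is bounded, this polynomial vanishes at the $m+2$ simple real zeros of $h_{m+2}$. Thus $f$ is itself a polynomial, and so is constant. This is a contradiction. ∎

The second lemma handles analytic links.

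**Lemma B.2.** *If $f$ is real analytic and not even, and $Z\sim N(0,1)$, then $\mathbb E(Z\mid f(Z),|f'(Z)|)$ is not almost surely zero.*

*Proof.* Let $\mathcal S$ be the group of maps $z\mapsto\pm z+b$ that preserve $f$. The zeros of $f'$ cut the line into countably many open intervals, on each of which $f$ has an analytic inverse. For two such intervals $I,I'$, the map $\chi=(f|_{I'})^{-1}\circ f$ is analytic on the interval $I\cap f^{-1}(f(I'))$.

Suppose $z\in I$ and $z'\in I'$ have the same value of $(f,|f'|)$. Then $z'=\chi(z)$ and $\chi'(z)^2=1$. Either the last equation has only countably many solutions, or $\chi(z)\equiv\pm z+b$. In the second case $\chi\in\mathcal S$ by analytic continuation.

Let $Z'$ be a conditionally independent copy of $Z$ given $(f(Z),|f'(Z)|)$. We have shown that $Z'\in\mathcal SZ$ almost surely. So for every $\mathcal S$-invariant $g$, we have $g(Z)=g(Z')$, and $g(Z)$ is almost surely a function of $(f(Z),|f'(Z)|)$. It remains to find an invariant $g$ with $\mathbb EZg(Z)\ne0$.

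If $f$ is not periodic, $\mathcal S$ is trivial or is generated by one reflection, about a point $a\ne0$. Take $a=1$ in the trivial case. Then $g(z)=(z-a)^2$ gives $\mathbb EZg(Z)=-2a$.

If $f$ has least period $2\pi/\omega$, its centers of reflection, if any, form a set $a+(\pi/\omega)\mathbb Z$ that omits $0$. If there are none, take $a=\pi/(2\omega)$. Then $g(z)=\cos\omega(z-a)$ gives $\mathbb EZg(Z)=\omega e^{-\omega^2/2}\sin\omega a\ne0$. ∎

**Proof of Theorem 3.1.** Choose a non-even $f\in\mathcal V$, analytic if possible, and suppose $\Delta=0$. The responses are conditionally independent given the index, and a scalar stationary Gaussian process is reversible. Therefore
$$
\mathbb E\Big[Z_0\prod_{a\in B}f(Z_a)\Big]=0\qquad\text{for every finite }B\subset\{1,2,\dots\}. \tag{5}
$$

*Step 1: an invariant subspace, in cases (a) and (b).* In case (a), put $\mu=\delta_\rho$. Let $w=1-\mu(\{0\})$, and let $\pi$ be the law of $-\log u^2$ under $\mu$ conditioned on $u\ne0$. Let $(\tilde Z_t)_{t\in\mathbb R}$ be centered Gaussian with covariance $\int e^{-\omega|t|}\pi(d\omega)$. Then $(Z_{2i})$ has the law of $(\sqrt w\tilde Z_i+\sqrt{1-w}\,\zeta_i)$, with independent standard normal $\zeta_i$.

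Thus (5) holds for $\tilde Z$ and $\tilde f(z)=\mathbb Ef(\sqrt wz+\sqrt{1-w}\,\zeta_0)$. The Hermite coefficients of $\tilde f$ are $w^{j/2}\hat f_j$, so it is not even. It is analytic if $w<1$. We drop the tildes; in case (b), $f$ is now analytic.

Let $P_t$ be the second quantization of multiplication by $e^{-\omega t}$ on $L^2(\pi)$; see [14, Chapter 4]. It is the transition semigroup of a stationary Gaussian Markov process. The process $Z_t$ is its coordinate $x$ corresponding to $1\in L^2(\pi)$. On the $j$th chaos, $P_t$ multiplies by $e^{-t(\omega_1+\dots+\omega_j)}$. So $P_1$ is positive, self-adjoint and injective, and $P_t=P_1^t$.

Let $M$ be multiplication by $f(x)$. Let $\mathcal H$ be the smallest closed subspace that contains the constants and is invariant under $P_1$ and $P_1M$. By (5), $x\perp\mathcal H$. Self-adjointness makes $\mathcal H$ and $\mathcal H^\perp$ invariant under all $P_t$. For $u\in\mathcal H$, the component of $Mu$ in $\mathcal H^\perp$ is annihilated by $P_1$, and so it is zero. Hence $\mathcal H$ is also invariant under $M$.

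*Step 2: case (a).* Here the space is $L^2(\varphi)$ and $P_1h_j=\rho^{2j}h_j$. The eigenvalues are distinct, so $\mathcal H$ is the closed span of $\{h_j:j\in S\}$ for a set $S$ with $0\in S$ and $1\notin S$. Lemma B.1 shows that $S$ contains all even integers. Let $l$ be the least odd index with $\hat f_l\ne0$. Then
$$
\langle h_{l-1},fh_1\rangle=\sqrt l\,\hat f_l\ne0 .
$$
Since $l-1\in S$ and $1\notin S$, this contradicts invariance under $M$.

*Step 3: case (b).* By Step 1, $\mathbb E[Z_0\prod_if(Z_{t_i})]=0$ for all real $t_i\ge0$, with repetitions allowed. Since $f$ is bounded,
$$
\mathbb E(Z_0\mid\mathcal F)=0,\qquad\mathcal F=\sigma(f(Z_t):t\ge0).
$$
Put $\sigma_t^2=\operatorname{Var}(Z_t-Z_0)$ and $N_t=(Z_t-Z_0)/\sigma_t$. For every fixed $u$,
$$
|\operatorname{Cov}(N_t,Z_u)|\le\sigma_t^{-1}\int(1-e^{-\omega t})\,\pi(d\omega)=\sigma_t/2\to0\qquad(t\downarrow0).
$$
Thus $N_t$ is asymptotically independent of any fixed finite set of coordinates. Also, $(f(Z_t)-f(Z_0))/\sigma_t-f'(Z_0)N_t\to0$ in probability. Testing against bounded continuous functions of finitely many coordinates gives
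$$
\cos\frac{f(Z_t)-f(Z_0)}{\sigma_t}\longrightarrow e^{-f'(Z_0)^2/2}\qquad\text{weakly in }L^2 .
$$
The subspace $L^2(\mathcal F)$ is weakly closed, so $|f'(Z_0)|$ is $\mathcal F$-measurable up to null sets. This contradicts Lemma B.2.

*Step 4: case (c).* Centering $f$ preserves (5). Let $k'$ be the least index with $\hat f_{k'}\ne0$, and let $l$ be the least such odd index. Apply (G1) to $\mathbb E[Z_0\prod_{a=1}^lf(Z_{ah})]$.

The vertex $0$ has degree one. In a contributing multigraph, the other degrees are therefore all at least $k'$, and one of them is odd and at least $l$. So there are at least $N=(1+l+(l-1)k')/2$ edges. Equality forces these degrees to be $(l,k',\dots,k')$ in some order. Such a loopless multigraph exists, because the degree sum is even and no degree exceeds the sum of the others.

For large $h$, all correlations are positive and of order $h^{-\alpha}$. All terms with $N$ edges have the sign of $\hat f_l\hat f_{k'}^{\,l-1}$, so their sum has modulus at least $ch^{-\alpha N}$. The Taylor remainder is $O(h^{-\alpha(N+1)})$. This contradicts (5).

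*Step 5: the generic case.* By (a), some $\mathbb EZ_0U_0^\ell$ is nonzero at $\gamma(h)=2^{-|h|}$. It is a real analytic function of $(\gamma(1),\dots,\gamma(m_\ell))$ on the open convex set where the Toeplitz matrix is positive definite. Its zero set and the boundary of that convex set are both null. ∎

## Appendix C: Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2.** Note that $\Delta\le1$, and that $4/\Delta\le L$ if $C_1$ is large. Fix $\ell\le4/\Delta$ and suppress it from the notation. Let $\Sigma_W=\mathbb EW_iW_i^\top$, and let $\hat\Sigma$ be its sample version.

Put $B=I_m\otimes\beta^*$. The variable $U_i$ is a function of $B^\top W_i$ and of noise independent of $W_i$. As in [3], Gaussian regression gives
$$
\theta^*:=\Sigma_W^{-1}\mathbb EU_iW_i=B(B^\top\Sigma_WB)^{-1}\mathbb E[U_iB^\top W_i].
$$
As a $p\times m$ matrix, $\theta^*$ therefore has the form $\beta^*b^\top$. Its support $S$ has at most $ms$ elements. With $v_\ell^2=\theta^{*\top}\Sigma_W\theta^*$, we have $|\mathbb EZ_0U_0^\ell|\le v_\ell\le1$.

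Put $r=\sqrt{m\log(\ell p)/n}$ and $J=\lceil144\kappa^2\rceil$. The quantity $msr^2\le C\ell^2s\log p/n$ is small when $C_1$ is large. By Lemma A.1 and union bounds, the following hold together with probability at least $1-(\ell p)^{-2}$:

- $\big|(n-L)^{-1}\sum_i(U_i-\theta^{*\top}W_i)W_i\big|_\infty\le Cr\le\lambda_\ell/2$;
- $\big||\hat\Sigma^{1/2}\theta^*|_2-v_\ell\big|\le Cr$;
- $(2\kappa)^{-1}|u|_2^2\le u^\top\hat\Sigma u\le2\kappa|u|_2^2$ for all $u$ with at most $(J+1)ms$ nonzero entries.

The second bound applies the lemma to $(\theta^{*\top}W_i/v_\ell)^2$ and is trivial if $v_\ell=0$. The third uses a $1/4$-net on each support, with at most $(9mp)^{(J+1)ms}$ points in total.

We now use the cone argument of [2]. For $d=\hat\theta-\theta^*$, optimality gives
$$
d^\top\hat\Sigma d\le3\lambda_\ell|d_S|_1-\lambda_\ell|d_{S^c}|_1 .
$$
Split $S^c$ into blocks $S_1,S_2,\dots$ of size $Jms$, in decreasing order of $|d_j|$. Then $\sum_{j\ge2}|d_{S_j}|_2\le3|d_S|_2/\sqrt J$. The sparse eigenvalue bounds give
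$$
|\hat\Sigma^{1/2}d|_2\ge\tfrac12(2\kappa)^{-1/2}|d_{S\cup S_1}|_2\ge c|d|_2 .
$$
Hence $|d|_2+|\hat\Sigma^{1/2}d|_2\le C\sqrt{ms}\,\lambda_\ell$. With probability at least $1-1/p$, for all $\ell\le4/\Delta$,
$$
|\hat\theta_\ell-\theta_\ell^*|_2+|\hat v_\ell-v_\ell|\le\ell\epsilon,\qquad\epsilon:=C\sqrt{s\log p/n}\le\Delta/4 .
$$

The supremum defining $\Delta$ is attained at some $\ell_0\le1/\Delta$, and $\hat v_{\ell_0}/\ell_0\ge3\Delta/4$. Comparison with $\theta=0$ shows that $\hat v_\ell\le2$ for every $\ell$. Thus no $\ell>4/\Delta$ is selected, and $v_{\hat\ell}\ge\hat\ell\Delta/2$.

The rank one matrix $\theta^*_{\hat\ell}$ therefore has norm at least $\hat\ell\Delta/(2\sqrt\kappa)$ and is estimated within $\hat\ell\epsilon$. The second singular value of its estimate is at most $\hat\ell\epsilon$, so $(I-\hat\beta\hat\beta^\top)\theta^*_{\hat\ell}$ has norm at most $2\hat\ell\epsilon$. The sine of the angle between $\hat\beta$ and $\beta^*$ is at most $4\sqrt\kappa\,\epsilon/\Delta$. This proves (3). ∎

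**Proof of Corollary 3.1.** The matrix $\Sigma^{-1/2}A\Sigma^{1/2}$ is symmetric. In its eigenbasis, $\Sigma^{-1/2}X_i$ consists of independent unit-variance AR(1) series. This gives Assumption 1. It also gives $\gamma(h)=\int u^{|h|}\mu(du)$, with $\mu$ a probability measure on $\{\rho_0\le|u|\le\bar\rho\}$. If $A=\rho I$, then $\mu$ is a point mass.

These measures form a weakly compact set, as do the point masses among them. Each $\mathbb EZ_0U_0^\ell$ is continuous in $\mu$, so $\Delta$ is lower semicontinuous. By Theorem 3.1 it is positive on the relevant compact set, and so it is bounded away from zero there. ∎

## Appendix D: Proof of Theorem 4.1

Constants in this appendix depend only on the link and $\bar\rho$. Let $\xi_1=Z_1$ and $\xi_i=(Z_i-\rho Z_{i-1})/\sqrt{1-\rho^2}$, so that $\xi\sim N(0,I_n)$. Define random symmetric tensors $G_j$ and $K_j$ by
$$
\mathbb E\big(e^{t^\top\xi-|t|_2^2/2}\,\big|\,Y\big)=\sum_{j\ge0}\frac{\langle G_j,t^{\otimes j}\rangle}{j!}=\exp\sum_{j\ge1}\frac{\langle K_j,t^{\otimes j}\rangle}{j!}. \tag{6}
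$$
Thus $G_j=\mathbb E(:\!\xi^{\otimes j}\!:\mid Y)$. The tensor $K_j$ is the $j$th conditional cumulant of $\xi$, with the identity subtracted when $j=2$.

Put $N_1=\nu$, and $N_j=k-\lfloor j/2\rfloor$ for $2\le j<k$. Let $a_j=|\rho|^{N_j}$ for $j<k$, and $a_j=1$ for $j\ge k$. We will show that $|K_j|_2$ has size at most about $\sqrt n\,a_j$.

The first lemma gives decay of conditional correlations. Its proof is a one-dimensional form of cluster swapping [20].

**Lemma D.1.** *Let $\Phi$ be a function of $Z_1,\dots,Z_a$, and $\Psi$ a function of $Z_{a+g},\dots,Z_n$, with $g\ge1$. For $q\ge2$,*
$$
\|\operatorname{Cov}(\Phi,\Psi\mid Y)\|_q\le4\|\Phi\|_{4q}\|\Psi\|_{4q}|\rho|^{cg/q}.
$$

*Proof.* The case $\rho=0$ is immediate. Let $\theta=\rho/(1-\rho^2)$. Given $Y$, the law of $Z$ is proportional to $\exp(\theta\sum_iz_iz_{i+1})$ times a product measure. Take two conditionally independent copies $Z,Z'$, and set
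$$
w_i=e^{\theta(Z_iZ_{i+1}+Z_i'Z_{i+1}')},\qquad\tilde w_i=e^{\theta(Z_iZ_{i+1}'+Z_i'Z_{i+1})}.
$$
Mark each $i\in\{a,\dots,a+g-1\}$ independently, with probability $\min(1,\tilde w_i/w_i)$. Let $\mathcal E$ be the event that nothing is marked.

Outside $\mathcal E$, exchange the two copies strictly to the right of the first mark. That marked edge has weight $\min(w_i,\tilde w_i)$, which is unchanged. All other edge weights are unchanged too. So the exchange preserves the conditional law, and it reverses the sign of $(\Phi-\Phi')(\Psi-\Psi')$. Therefore
$$
\operatorname{Cov}(\Phi,\Psi\mid Y)=\tfrac12\mathbb E\big[(\Phi-\Phi')(\Psi-\Psi')\mathbf 1_{\mathcal E}\mid Y\big].
$$
By the Jensen and Hölder inequalities, it suffices to prove $\mathbb P(\mathcal E)\le3|\rho|^{cg}$.

Unconditionally, each copy is a Gaussian AR(1) process. So $Q=\sum_{i=a}^{a+g}Z_i^2$ satisfies $\mathbb Ee^{c_0Q}\le e^g$ for a small constant $c_0$, as does its copy $Q'$. With $u=(1+\log(1/|\rho|))/c_0$, each exceeds $ug$ with probability at most $|\rho|^g$.

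If neither does, then
$$
\sum_i|\log(w_i/\tilde w_i)|=|\theta|\sum_i|Z_i-Z_i'|\,|Z_{i+1}-Z_{i+1}'|\le4|\theta|ug .
$$
By concavity of $\log(1-e^{-x})$, the chance of no mark is then at most $(1-e^{-4|\theta|u})^g$. The ratio $\log(1-e^{-4|\theta|u})/\log|\rho|$ is positive and continuous for $0<|\rho|\le\bar\rho$, and it tends to $1$ as $\rho\to0$. It is therefore bounded below by some $c>0$. ∎

**Lemma D.2.** *Suppose $k\ge2$. Then $\nu\ge k$. For $1\le j<k$ and $q\ge2$, every entry of $G_j$ and of $K_j$ has $L^q$ norm at most $q^Ca_j$.*

*Proof.* Let $P=\,:\!\xi_{i_1}\cdots\xi_{i_j}\!:$ and $N=N_j$. If $N=\infty$, then $j=1$ and the link is even, so $G_1=0$. Assume now that $N<\infty$.

For a finite set $B$ of times that includes those on which $P$ depends, let $M_\rho$ be the density of $Z_B$ with respect to $\varphi^{\otimes B}$. The Taylor coefficients of $M_\rho$ and of $PM_\rho$ at $\rho=0$ are polynomials in $z$. So when computing finitely many Taylor coefficients of a moment or cumulant, we may replace bounded functions of $Z_a$ by long Hermite truncations and apply (G2).

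*Step 1: products of responses.* For any finitely many $f_a\in\mathcal V$,
$$
\mathbb E_\rho\Big[P\prod_af_a(Z_a)\Big]=O(|\rho|^N). \tag{7}
$$
For $j=1$ this follows from the definition of $\nu$. For $j\ge2$, expand the product into centered factors. Terms with at most one such factor vanish, because $P$ lies in the $j$th chaos and $j<k$. In the other terms these factors have at least $2k$ legs, of which $j$ are paired with $P$. At least $k-\lfloor j/2\rfloor$ pairs therefore join distinct times, and each contributes $O(|\rho|)$. The same count with $P=Z_0$ proves $\nu\ge k$.

*Step 2: localization.* Let $I$ be the set of times in $\{1,\dots,n\}$ at distance less than $N$ from those on which $P$ depends. Let $\partial$ be the set at distance exactly $N$. Put $B=I\cup\partial$, so that $|B|\le C$, and let $\mathcal G=\sigma(Y_I,Z_\partial)$. The Markov property gives
$$
\mathbb E(P\mid Y)=\mathbb E\big(\mathbb E(P\mid\mathcal G)\mid Y\big).
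$$

Let $u_a=f_a(Z_a)$, where $f_a\in\mathcal V$ for $a\in I$ and $f_a$ is any bounded function for $a\in\partial$. The moment–cumulant formula reads
$$
\mathbb E_\rho\Big[P\prod_{a\in B}u_a\Big]=\sum_{S\subset B}\operatorname{cum}\big(P,(u_a)_{a\in S}\big)\,\mathbb E_\rho\prod_{a\in B\setminus S}u_a .
$$
If $S\subset I$, the cumulant is $O(|\rho|^N)$ by (7). Otherwise each connected pairing contains a path from $P$ to $\partial$. Since $|\mathbb E\xi_iZ_a|\le|\rho|^{|a-i|}$, the covariances along this path have product at most $|\rho|^N$ in modulus. So the whole expectation is $O(|\rho|^N)$.

*Step 3: the remainder.* Write $PM_\rho=\sum_{l<N}\rho^l\psi_l+\rho^NR_\rho$. By Step 2 and a monotone class argument, each $\psi_l$ has conditional mean zero given $\mathcal G$ under the law with $\rho=0$. A change of measure gives
$$
\mathbb E_\rho(P\mid\mathcal G)=\rho^N\,\mathbb E_\rho(R_\rho/M_\rho\mid\mathcal G).
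$$
For $|\rho|\le1/2$, the matrix $(\rho^{|a-b|})_{a,b\in B}$ has eigenvalues in $[1/3,3]$. Its first $N$ derivatives are bounded uniformly over the positions of the times. Taylor's theorem therefore gives
$$
|R_\rho/M_\rho|\le C(1+|z|_2)^Ce^{C|\rho||z|_2^2}.
$$
If $|\rho|\le c/q$, this has $L^q$ norm at most $q^C$. If $|\rho|>c/q$, we have directly $\|P\|_q\le q^C\le q^{C'}|\rho|^N$. This proves the bound for $G_j$.

By (6), entries of $K_j$ are fixed polynomials, without constant term, in entries of $G_1,\dots,G_j$. Since $a_1\le\dots\le a_j\le1$, Hölder's inequality gives the bound for $K_j$. ∎

**Lemma D.3.** *For $q\ge2$ and $1\le j\le q$, we have $\big\||K_j|_2\big\|_q\le q^{Cj}\sqrt n\,a_j$.*

*Proof.* An entry of the conditional cumulant is a sum over at most $j^j$ partitions of products of conditional moments, with coefficients at most $j^j$ in modulus. Hölder's inequality and Gaussian moment bounds show that its $L^q$ norm is at most $q^{Cj}$. Together with Lemma D.2, this settles $j=1$.

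For $j\ge2$, sort the indices of the entry, and let $g$ be the largest gap between consecutive indices. If $g\ge2$, split the indices at that gap. Replacing each conditional moment by the product of its left and right moments turns the cumulant into zero. Make these replacements one at a time, using Lemma D.1 at exponent $jq\le q^2$. With Lemma D.2, the squared $L^q$ norm of the entry is at most
$$
q^{Cj}\min\big\{a_j^2,\ |\rho|^{2c(g-1)_+/q^2}\big\}.
$$
Since $a_j\ge|\rho|^k$, the minimum is at most $a_j^2\,\bar\rho^{\,c(g-1)/q^2}$ once $g\ge1+2kq^2/c$. At most $n\,j!\,(g+1)^{j-1}$ entries have largest gap $g$. The squared $L^q$ norms of all entries therefore sum to at most $q^{Cj}na_j^2$. Minkowski's inequality in $L^{q/2}$ finishes the proof. ∎

**Proof of Theorem 4.1(i).** Let $\varepsilon$ be the $n\times p$ matrix of standardized innovations of $X$, defined in the same way as $\xi$. It is an invertible linear image of $X$ with i.i.d. standard normal entries.

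Given $\beta^*=\beta$, we have $\varepsilon=\xi\beta^\top+\varepsilon^\perp$, with $\varepsilon^\perp$ independent of $(\xi,Y)$. The law of $(\xi,Y)$ does not depend on $\beta$. Hence $\mathbb E_1(:\!\varepsilon^{\otimes J}\!:\mid Y)=G_J\otimes\mathbb E\beta^{\otimes J}$. Expanding $g$ in Wick tensors and applying the Cauchy–Schwarz inequality gives
$$
\operatorname{Adv}_D^2\le1+\sum_{J=1}^D\frac{\mathbb E|G_J|_2^2}{J!}\,\mathbb E(\beta^\top\beta')^J, \tag{8}
$$
where $\beta,\beta'$ are independent draws from the prior.

The overlap $H$ of their supports is hypergeometric. Convex functions of $H$ have expectation no larger than for the corresponding binomial variable [13]. Therefore
$$
\mathbb E\cosh(s\beta^\top\beta')=\mathbb E(\cosh1)^H\le e^{s^2/p}\le e .
$$
Odd moments vanish, so $\mathbb E(\beta^\top\beta')^J\le e\,J!\,s^{-J}$ for all $J$.

Suppose $1\le n\le\epsilon^kn_*$ with $\epsilon\le1$. We claim that $na_j^2\le(\epsilon s)^j$ for every $j$.

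- For $j\ge k$, this follows from $1\le n\le(\epsilon s)^k$.
- For $j=1<k$, it follows from $n_*|\rho|^{2\nu}\le s$.
- For $2\le j<k$, we have $a_j^2\le|\rho|^{2k-j}$ and $n_*|\rho|^{2k-j}\le s^j$. The last inequality uses $n_*\le s^2|\rho|^{-2(k-1)}$ if $s|\rho|\ge1$, and $n_*\le s^k$ otherwise.

By (6), $G_J$ is a sum, over at most $J^J$ partitions, of tensor products of the $K_j$ with total order $J$. Hölder's inequality and Lemma D.3 with $q=2J$ give
$$
\mathbb E|G_J|_2^2\le(2J)^{C'J}(\epsilon s)^J .
$$
So (8) is at most $1+e\sum_{J\ge1}((2D)^{C'}\epsilon)^J$. This is at most $1+\delta$ for $\epsilon=\delta D^{-C}$ with $C$ large. ∎

**Proof of Theorem 4.1(ii).** Let $U$ be a bounded function of finitely many responses, and let $U_i$ be its shift by $i$. Fix times $t_1,\dots,t_m$ and put $b=\mathbb E[U:\!Z_{t_1}\cdots Z_{t_m}\!:]$. For distinct coordinates $j_1,\dots,j_m$, the product $\prod_aX_{t_a,j_a}$ is a Wick product. Conditioning on the index process gives
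$$
\mathbb E_1\Big[U\prod_aX_{t_a,j_a}\,\Big|\,\beta^*\Big]=b\prod_a\beta^*_{j_a}.
$$
Under $\mathbb P_0$ the expectation is zero.

Choose $T$ so that $f=f_T$ is centered and $\hat f_k\ne0$. There are three choices, one for each term in $n_*$. If $k=1$, we use the first.

- Take $m=k$, $U=T(Y_0)$ and all $t_a=0$. Then $b=\sqrt{k!}\,\hat f_k$.
- Take $m=2$, $U=T(Y_0)T(Y_1)$ and times $0,1$. This is the analogue of the pair statistic of [4]. By (G1), $b=k\hat f_k^2\rho^{k-1}+O(|\rho|^k)$.
- If $\nu<\infty$, take $m=1$, $t_1=0$ and a product $U$ that attains $\nu$. Then $b=b_0\rho^\nu+O(|\rho|^{\nu+1})$ with $b_0\ne0$.

For $|\rho|\le\rho_1$, a small constant, $|b|$ is at least $c$, $c|\rho|^{k-1}$ and $c|\rho|^\nu$, respectively. For $|\rho|>\rho_1$, multiply all time indices by a fixed $h$ with $\bar\rho^h\le\rho_1$. This replaces $\rho$ by $\rho^h$ and gives $|b|\ge c$. In either case, the choice that attains $n_*$ satisfies
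$$
|b|s^{-m/2}\ge cn_*^{-1/2}\ge cp^{-k/4}.
$$

Clip the covariates at $\pm\log p$. For each tuple of distinct coordinates, average $U_i\prod_aX_{i+t_a,j_a}$ over the available $i$. Clipping changes each mean by at most $Ce^{-c\log^2p}$. By Lemma A.1 and a union bound over at most $p^k$ tuples, all averages are within $C(\log p)^{k+1/2}/\sqrt n$ of their means, with probability at least $1-1/p$. Under $\mathbb P_0$, the lemma is applied after adjoining the independent index process to $X$.

Both errors are smaller than $|b|s^{-m/2}/5$ when $p\ge C$ and $n\ge n_*(\log p)^C$. Select the tuples whose average exceeds $|b|s^{-m/2}/2$ in modulus. Under $\mathbb P_1$ these are exactly the tuples contained in the support, and under $\mathbb P_0$ there are none. Since $m\le k\le s$, their union is the required output. ∎
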